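# The Minimax Efficiency of Conformal Prediction via Message Passing on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) turns a pre-trained model into a set predictor with guaranteed coverage. When the calibration data are spread over devices that exchange short messages, this guarantee is paid for with larger sets. We determine how much of the cost is unavoidable on every network, including directed and time-varying networks with unequal device bandwidths. The minimax excess set size at a given device and round is governed by *itineraries*, which are sequences of devices that cannot be visited in order in the time available. We give one deterministic protocol that knows nothing about the topology and has valid coverage after every round. We also prove a lower bound for all protocols, even those that know the future links. The two bounds agree up to a rescaling of the bandwidths and a sampling term, and they give the exact exponent in the bandwidth at every smoothness level of the score distributions. On every fixed undirected graph, we find the optimal number of rounds up to a constant factor. It is set by the worst pair of devices, through their distance and their two bandwidths, and not by the spectral gap.

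## 1 Introduction

### 1.1 Context and Motivation

CP builds a prediction set by comparing the score of each label with a quantile of held-out calibration scores (Vovk et al., 2005). If these scores are stored on different devices, the quantile must be found by communication. Most work assumes a central server (Humbert et al., 2023; Lu et al., 2023; Zhu et al., 2024; Wen et al., 2026).

Wen et al. (2025) removed the server. They proposed two protocols for a fixed graph, Q-DCP and H-DCP, and studied experimentally how the set size trades off against communication on several topologies. Both protocols secure coverage with a margin derived from a convergence bound. Cherenson and Panagou (2026) also use finite-iteration upper bounds on the quantile, in multi-robot systems.

These results concern particular algorithms. They do not say how small a valid prediction set can be on a given network after a given number of rounds, or which property of the network matters. They also do not say whether the best size is attainable without knowing the topology. The last question is essential for asynchronous networks, which Wen et al. (2025) left to future work.

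### 1.2 Main Contributions

We answer these questions through one combinatorial quantity $H(k,T)$, defined in (3).

1. **A protocol for all networks.** Zooming DCP (Z-DCP) has distribution-free coverage at every device $k$ and time $T$, under any sequence of directed graphs. Its excess set size is at most $2H(k,T)$ plus a sampling term (Theorem 4.2).
2. **A matching lower bound on each network.** After a rescaling of the bandwidths, the same quantity bounds the excess size of every valid protocol from below (Theorem 5.1). Thus Z-DCP attains the exact minimax exponent for all networks, devices and times simultaneously (Corollary 5.2).
3. **The calibration time of every fixed graph.** Suppose that device $u$ broadcasts $B_u$ bits per round, at least polylogarithmic in the sample size. For Lipschitz score distributions, the number of rounds needed for excess size $\epsilon$ is
$$\Theta\left(\max_{u\ne v}\ d(u,v)\left[1+\frac{\log(1/\epsilon)}{\log\big(B_uB_v\,d(u,v)\big)}\right]\right),$$
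where $d$ is the graph distance. For smoother distributions and equal bandwidths, the dependence on $\epsilon$ is doubly logarithmic (Theorem 6.2).

### 1.3 Notations

Logarithms are in base 2, and $[M]=\{1,\dots,M\}$. We write $|I|$ for the length of an interval and $\|\cdot\|$ for the supremum norm. Positive constants $c,C$ may change between occurrences. They, and the constants in $\Theta(\cdot)$, depend only on the parameters $\alpha,r,m$ introduced below.

## 2 Problem Description

**Data.** We use the statistical model of Lu et al. (2023) and Wen et al. (2025). Each of $K\ge2$ devices holds $n_k\ge1$ i.i.d. examples from its own distribution $P_k$, independently of the other devices. Put
$$n=\sum_kn_k,\qquad \bar n=n+K,\qquad w_k=\frac{n_k+1}{\bar n}.$$
The test pair $(X,Y)$ is drawn independently from $\sum_kw_kP_k$. All devices know $K$, $n$, the level $\alpha\in(0,1)$ and a score function $S(x,y)\in[0,1]$. We assume that $\nu=\lceil(1-\alpha)\bar n\rceil\le n$.

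A threshold $s\in[0,1]$ defines the set $\mathcal C_s(x)=\{y:S(x,y)\le s\}$. Its size is measured by a fixed probability measure on the labels. Let $F_k$ be the distribution function of the score under $P_k$. The coverage and the expected size of $\mathcal C_s$ are
$$F(s)=\sum_kw_kF_k(s),\qquad \Psi(s)=\mathbb E\big[\operatorname{size}\mathcal C_s(X)\big].$$

**Communication.** A *schedule* is any sequence $G_1,G_2,\dots$ of directed graphs on the devices. In round $t$, device $u$ broadcasts a string of $B_u$ bits. Device $k$ receives the string, with its sender's identity, if $(u,k)\in G_t$. This covers fixed graphs, lost packets, sleeping devices and pairwise gossip. Time $t$ means the end of round $t$.

At time $T$, device $k$ outputs a threshold $\tau_k(T)\in[0,1]$, computed before the test input is seen. Protocols may use any encoding, as well as private and shared randomness. Marginal coverage means
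$$\mathbb E\,F(\tau_k(T))\ge1-\alpha.\tag{1}$$

**Efficiency.** Our coverage guarantees need no assumptions. Efficiency is measured over the following class $\mathcal P_r$, where $r\ge1$ is real.

**Assumption 2.1.** Each $F_k$ satisfies $F_k(0)=0$ and has $\lceil r\rceil-1$ derivatives on $[0,1]$. Its derivative of that order is Hölder with exponent $r-\lceil r\rceil+1$ and constant 2. Moreover, $F(s')-F(s)\ge(s'-s)/2$ for $0\le s\le s'\le1$, and $\Psi$ is 2-Lipschitz.

For $r=1$, the smoothness condition says only that each $F_k$ is 2-Lipschitz. Let $s^*$ solve $F(s^*)=1-\alpha$. The *excess size* is
$$\Delta(k,T)=\mathbb E\,\Psi(\tau_k(T))-\Psi(s^*).\tag{2}$$
The minimax excess size $\Delta_r^*(k,T)$ is the infimum of $\sup_{\mathcal P_r}\Delta(k,T)$ over protocols that satisfy (1) on $\mathcal P_r$. These protocols may be tailored to the schedule and to $k$, $T$ and $r$.

**Itineraries.** Write $(u,t)\leadsto(v,t')$ if a token at $u$ at time $t$ can be at $v$ at time $t'\ge t$. In each round $i$, the token either waits or follows one edge of $G_i$.

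An *itinerary* is a sequence of devices $v_0,\dots,v_{L+1}$, with $L\ge0$, in which consecutive entries differ. Its arrival times are
$$\theta_0=0,\qquad \theta_j=\min\{t:(v_{j-1},\theta_{j-1})\leadsto(v_j,t)\},$$
with $\theta_j=\infty$ if there is no such time. It is *unfinished at $(k,T)$* if $v_{L+1}=k$ and $\theta_{L+1}>T$. For a vector $\boldsymbol q$ with entries $q_u\ge1$, define
$$H_{r,\boldsymbol q}(k,T)=\max\ \prod_{j=1}^Lq_{v_j}^{-r^{L+1-j}}.\tag{3}$$
The maximum is over itineraries with $L\le T$ that are unfinished at $(k,T)$. Such itineraries exist, since each leg takes at least one round. In particular, $H=1$ if some device cannot reach $k$ by time $T$.

## 3 Background

### 3.1 Centralized Conformal Prediction

Let $N_k(s)$ count the calibration scores at device $k$ that are at most $s$, and let $N=\sum_kN_k$. The pooled threshold is
$$\hat s=\min\{s:N(s)\ge\nu\}.$$
It satisfies (1) for all distributions (Lu et al., 2023). To see this, add one fresh score at each device, and let $\tilde s\le\hat s$ be the $\nu$-th smallest of the $\bar n$ scores. By exchangeability within devices,
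$$\sum_k(n_k+1)\Pr(\text{the fresh score of }k\text{ is at most }\tilde s)\ge\nu.$$
Dividing by $\bar n$ gives (1). Hence any threshold that is always at least $\hat s$ is valid.

### 3.2 Distributed Calibration and Selection

**Q-DCP and H-DCP:** Q-DCP applies ADMM to a smoothed pinball loss. Its margin needs a prior bound on the location of $\hat s$, and contains a term that does not vanish with $T$. H-DCP averages histograms on a fixed grid. Its message length is inversely proportional to the grid spacing, and its margin needs the spectral gap (Wen et al., 2025).

**Distributed selection:** Repeatedly narrowing an interval around a quantile is a classical method (Munro and Paterson, 1980). So is the doubly logarithmic speed-up from interpolation (Perl et al., 1978). The closest network result is due to Kuhn et al. (2007). On a fixed graph of diameter $D$ with equal bandwidths, they select among $n$ elements in $O(D\log_Dn)$ rounds, using pipelined aggregation. They prove a matching lower bound for a restricted class of "generic" algorithms on specially constructed graphs. Haeupler et al. (2018) treat uniform gossip. Optimality on each individual network, as sought here, has been studied for other problems by Haeupler et al. (2021).

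**Round elimination:** Our information-theoretic step adapts round elimination (Miltersen et al., 1998). It uses tree pointer jumping, which Chakrabarti et al. (2008) applied to the median. Assadi et al. (2019) prove related bounds for linear programming. With equal bandwidths, the length of the shortest unfinished itinerary is akin to the information level of Varghese and Lynch (1996). Two parts of our lower bound are new: the decomposition of an arbitrary schedule along an itinerary, and a smooth embedding under which marginal coverage forces a large *expected* set size.

## 4 Zooming Distributed CP

Each device keeps a *bracket*, a closed interval that contains $\hat s$ with certainty. It spends its bandwidth on describing the count functions $N_u$ near that bracket.

### 4.1 Records and Refinement

Fix an integer $m\ge1$ and let $J=\lceil\log n\rceil$. For $0\le j\le J$, the level-$j$ *blocks* are the intervals $[i2^{-j},(i+1)2^{-j}]$ in $[0,1]$. The *nodes* of a block are its $m+1$ equally spaced points, endpoints included. Bracket endpoints are always level-$J$ nodes.

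Let $A_jg$ be the function that interpolates $g$ at the nodes of each level-$j$ block by a polynomial of degree at most $m$. Device $u$ can compute its own interpolation error,
$$e_{u,j}=\big\lceil\|N_u-A_jN_u\|\big\rceil.$$

The *level-$j$ record of $u$ on $I$* lists, for each $i\le j$, the number $e_{u,i}$ and the values of $N_u$ at the nodes of the level-$i$ blocks that meet $I$. A record can be truncated to a lower level or restricted to a subinterval. Records with the same level and interval can be added.

For $p\ge1$, let $\operatorname{lev}(I,p)$ be the largest $j\le J$ with $2^j|I|\le p$. Then
$$2^{-\operatorname{lev}(I,p)}\le\max\{2^{-J},\,2|I|/p\}.\tag{4}$$
At most $2^i|I|+2$ level-$i$ blocks meet $I$. A record of level at most $\operatorname{lev}(I,p)$ therefore has $O(p+J)$ entries of $O(\log n)$ bits. Such a record, or a sum of them over devices, fits together with its interval and level into $C_0p\log^2n$ bits, where $C_0$ depends only on $m$.

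Suppose that a device has a bracket $I$ and the sum of all $K$ level-$j$ records on $I$. Put $E_j=\sum_ue_{u,j}$. Call a level-$J$ node $s\in I$

- *high* if $A_jN(s)-E_j\ge\nu$, or if $s$ is a level-$j$ node with $N(s)\ge\nu$;
- *low* if $A_jN(s)+E_j<\nu$, or if $s$ is a level-$j$ node with $N(s)<\nu$.

To *refine at level $j$*, move the left endpoint of $I$ to the largest low node and the right endpoint to the smallest high node. If no such node exists, that endpoint stays in place.

**Lemma 4.1.** *For all data, the refined interval $I'$ contains $\hat s$ and satisfies $|I'|\le2^{-j}$. On $\mathcal P_r$ with $r\le m+1$, there is also a constant $C_1\ge1$ such that*
$$|I'|\le C_1(2^{-jr}+\xi),\qquad|\hat s-s^*|\le2\xi,$$
*where $\xi=\big(K+\sum_u\|N_u-(n_u+1)F_u\|\big)/\bar n$. This variable satisfies $\xi\ge2^{-J}$ and $\mathbb E\xi\le4\sqrt{K/n}$.*

*Proof:* See Appendix A.1. □

### 4.2 Description of Z-DCP

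**Algorithm 1: Z-DCP at device $k$**

Set $I_k=[0,1]$ and $p_k=B_k/(C_0K\log^2n)$. Initially the device holds only its own level-$J$ record. In each round:

1. Broadcast $I_k$ and all held records, restricted to $I_k$ and truncated to level at most $\operatorname{lev}(I_k,p_k)$.
2. Intersect $I_k$ with the brackets received.
3. For each device, keep the record of highest level seen so far, restricted to $I_k$.
4. If records of all $K$ devices are held, refine $I_k$ at the lowest of their levels.

At any time, output $\tau_k=\max I_k$.

The algorithm does not use the schedule, the other devices' bandwidths, a time horizon or the smoothness $r$.

### 4.3 Theoretical Guarantees

**Theorem 4.2 (Coverage and efficiency of Z-DCP).** *Let $1\le r\le m+1$. There is a constant $C$ such that, if*
$$q_u=\frac{B_u}{CK\log^2n}\ge1\quad\text{for all }u,$$
*then the following hold for every schedule, device $k$ and time $T$.*

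*(i) For all data,*
$$\hat s\le\tau_k(T)\le\hat s+\max\{H_{1,\boldsymbol q}(k,T),\,1/n\}.$$
*In particular, (1) holds for all distributions $P_1,\dots,P_K$.*

*(ii) On $\mathcal P_r$,*
$$\Delta(k,T)\le2H_{r,\boldsymbol q}(k,T)+C\sqrt{K/n}.$$

*Proof:* See Appendix A.2. □

Part (i) holds for every realization. Coverage is therefore preserved even when the schedule or the stopping time depends on the calibration data.

## 5 Optimality on Every Network

**Theorem 5.1 (Lower bound for all protocols).** *Fix any schedule, bandwidths and sample sizes. Let $v_0,\dots,v_{L+1}$ be unfinished at $(k,T)$, with $L\le T$, and suppose that $w_{v_j}\ge w>0$ for $0\le j\le L$. Then*
$$\Delta_r^*(k,T)\ge c\,w^2\prod_{j=1}^L\left(\frac{CB_{v_j}TL^2}{w^2}\right)^{-r^{L+1-j}}.\tag{5}$$
*This holds even if each device knows its own distribution exactly.*

*Proof:* See Appendix A.3. □

Take $w=\min_kw_k$ and $T\ge1$. Under the hypotheses of Theorem 4.2, the two theorems give
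$$c\,w^2H_{r,\boldsymbol Q}(k,T)\ \le\ \Delta_r^*(k,T)\ \le\ 2H_{r,\boldsymbol q}(k,T)+C\sqrt{K/n},\tag{6}$$
where $Q_u=CB_uT^3/w^2$ and $q_u=B_u/(CK\log^2n)$. The ratio $Q_u/q_u$ depends on neither the bandwidths nor the schedule.

**Corollary 5.2 (Exact exponent).** *Fix $K$, a schedule, $k$, $T\ge1$, $r$ and numbers $\beta_u>0$. Let*
$$E=\min\sum_{j=1}^L\beta_{v_j}r^{L+1-j},$$
*with the minimum over the itineraries in (3). Let $B\to\infty$ with $B_u=\lceil B^{\beta_u}\rceil$ and $n=\lceil B^a\rceil$ for a fixed $a>2E$, keeping the weights bounded away from zero. Then*
$$\Delta_r^*(k,T)=B^{-E+o(1)},$$
*and Z-DCP with any fixed $m\ge\max\{1,r-1\}$ attains this rate.*

*Proof:* Both $q_u$ and $Q_u$ equal $B^{\beta_u+o(1)}$. The maximum in (3) is over a fixed finite set, and $\sqrt{K/n}=o(B^{-E})$. Apply (6). □

## 6 Calibration on a Fixed Graph

Now let every $G_t$ be the same connected undirected graph, with distance $d$ and diameter $D$.

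### 6.1 The Role of the Worst Pair

**Proposition 6.1.** *If all $q_u$ equal $q$, then*
$$\max_kH_{r,\boldsymbol q}(k,T)=q^{-(r+r^2+\dots+r^{\lfloor T/D\rfloor})}.$$
*For general $\boldsymbol q$, put $\gamma=\min_{u\ne v}\log(q_uq_v)/(2d(u,v))$. Then*
$$2^{-\gamma(T+D)}\le\max_kH_{1,\boldsymbol q}(k,T)\le2^{-\gamma(T-2D)}.$$

*Proof:* See Appendix A.4. □

Starting from equal $q_u$, lowering a single one reduces $\gamma$ by at most a factor of two, even if that device is a cut vertex. Two weak devices that are far apart can reduce $\gamma$ by an arbitrary factor.

### 6.2 Description of Aggregated Z-DCP

On a known graph, records can be added along a tree, which removes the factor $K$ from the message length. We root a breadth-first tree at a device $o$ of *smallest* bandwidth. Only $o$ refines. Its bracket at time $t$ is $I(t)$, with $I(t)=[0,1]$ for $t\le0$. The brackets are relayed down the tree in every round. Each device outputs the right endpoint of the latest one it has received.

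Ring $i\ge0$ consists of the devices at depths in $[2^i,2^{i+1})$. For each nonempty ring, let $\underline B_i$ be its smallest bandwidth, and put
$$f_i=2^{i+1},\qquad p_i=\frac{2^i\underline B_i}{2C_0\log^2n}.$$

**Algorithm 2: Aggregated Z-DCP**

Ring $i$ works in consecutive frames of $f_i$ rounds. Unless it is the outermost ring, it is idle until ring $i+1$ has completed an active frame. In an active frame that starts at time $t$:

1. All devices of the ring use the interval $I(t-f_i)$.
2. They use the level $\operatorname{lev}(I(t-f_i),p_i)$, or the level of the last completed frame of ring $i+1$ if that is lower.
3. Each sends its parent the sum of the records in its subtree. Contributions from ring $i+1$ are extracted from that ring's last completed frame.

In every round, the root adds its own record to those from the last completed active frame of ring 0, if there is one, and refines.

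Distant rings thus supply detailed records ahead of time, and nearer rings reuse them over many refinements.

### 6.3 Theoretical Guarantee

Let $T_r^*(\epsilon)$ be the least $T$ with the following property. For every split of $n$ into positive sample sizes, some protocol satisfies (1) and $\Delta(k,T)\le\epsilon$ at all devices, throughout $\mathcal P_r$.

**Theorem 6.2 (Calibration time).** *Suppose that $B_u\ge C\log^3n$ for all $u$, and that $C\sqrt{K/n}\le\epsilon\le c$. On every connected graph,*
$$T_1^*(\epsilon)=\Theta\left(\max_{u\ne v}\ d(u,v)\left[1+\frac{\log(1/\epsilon)}{\log(B_uB_vd(u,v))}\right]\right).$$
*If $r>1$ and all bandwidths equal $B$, then*
$$T_r^*(\epsilon)=\Theta\left(D\log\left[2+\frac{\log(1/\epsilon)}{\log(BD)}\right]\right).$$
*Algorithm 2 with $m\ge\max\{1,r-1\}$ attains these bounds. It satisfies (1) at all times and for all distributions.*

*Proof:* See Appendix A.5. □

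For equal bandwidths and $r=1$, the upper bound is essentially the rate of Kuhn et al. (2007). The theorem shows that this rate is optimal on every graph, against unrestricted protocols, even when only marginal coverage and expected size are required.

For example, a chain needs $\Theta\big(K[1+\log(1/\epsilon)/\log(BK)]\big)$ rounds when $r=1$. Its spectral gap is of order $K^{-2}$. Bringing the margin and the grid spacing of H-DCP below $\epsilon$ therefore takes $\Omega(K^2\log(1/\epsilon))$ rounds, with messages of at least $1/\epsilon$ numbers.

## 7 Conclusion

The cost of decentralizing conformal calibration is determined by unfinished itineraries. One protocol attains the optimal exponent without knowledge of the topology. On fixed graphs, an aggregated version attains the optimal time up to a constant factor.

The results have limits. On time-varying networks, the messages of Z-DCP grow linearly with $K$. We do not claim that this factor or the sampling term $\sqrt{K/n}$ is optimal. The lower bound concerns thresholds on a given score that are chosen before the test input arrives. Networks with a separate capacity on each link are not covered.

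## Impact Statement

This work is theoretical. Its protocols exchange counts of calibration scores and offer no formal privacy guarantee.

## A Proofs of Main Results

### A.1 Proof of Lemma 4.1

By linearity, $\|N-A_jN\|\le E_j$. So a high node has $N(s)\ge\nu$ and is at least $\hat s$, while a low node has $N(s)<\nu$ and is less than $\hat s$. Hence $\hat s\in I'$.

Let $b$ be the smallest level-$j$ node that is at least $\hat s$. Either $b\in I$ and $b$ is high, or $I$ lies to the left of $b$. In both cases $\max I'\le b$. In the same way, $\min I'$ is at least the preceding level-$j$ node, if there is one. This proves $|I'|\le2^{-j}$.

Now assume $\mathcal P_r$. On each block, $A_j$ reproduces polynomials of degree at most $m$, and its operator norm depends only on $m$. Since $\lceil r\rceil-1\le m$, Taylor's theorem gives $\|F_u-A_jF_u\|\le C2^{-jr}$. Therefore
$$e_{u,j}\le1+C\|N_u-(n_u+1)F_u\|+C(n_u+1)2^{-jr},$$
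and summing gives $E_j/\bar n\le C(2^{-jr}+\xi)$.

Put $\rho=2\xi+4E_j/\bar n$. We have $\|N-\bar nF\|\le\bar n\xi-K$, and $F$ has slope at least $1/2$. Thus, for $s\in[0,1]$,
$$\begin{aligned}
s\ge s^*+\rho&\ \Longrightarrow\ N(s)-2E_j\ge(1-\alpha)\bar n+K\ge\nu,\\
s\le s^*-\rho&\ \Longrightarrow\ N(s)+2E_j\le(1-\alpha)\bar n-K<\nu.
\end{aligned}$$
The same computation with $0$ in place of $E_j$ gives $|\hat s-s^*|\le2\xi$. Every level-$J$ node of $I$ in the first range is high, and every one in the second range is low. Hence $|I'|\le2\rho+2^{1-J}$. The bound on $|I'|$ follows, because $2^{-J}\le1/n\le2/\bar n\le\xi$.

Finally, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\|N_u/n_u-F_u\|>x)\le2e^{-2n_ux^2}$. Integrating gives $\mathbb E\|N_u-n_uF_u\|\le\sqrt{\pi n_u/2}$. By Cauchy–Schwarz,
$$\mathbb E\xi\le\frac{2K+\sqrt{\pi Kn/2}}{\bar n}\le4\sqrt{K/n}.\qquad\square$$

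### A.2 Proof of Theorem 4.2

Write $I_k(t)$ for the bracket of $k$ at time $t$. Intersection and refinement both preserve $\hat s\in I_k(t)$, so $\tau_k(T)\ge\hat s$. The messages fit in the bandwidth by the choice of $p_k$. Take $C\ge4C_0C_1$, so that $1\le q_u\le p_u/(4C_1)$.

We prove by induction on $T$ that
$$|I_k(T)|\le\max\{H_{1,\boldsymbol q}(k,T),\,2^{-J}\}\quad\text{for all data},\tag{7}$$
$$|I_k(T)|\le\max\{H_{r,\boldsymbol q}(k,T),\,2C_1\xi\}\quad\text{on }\mathcal P_r.\tag{8}$$
If some $u\ne k$ cannot reach $k$ by time $T$, then $H=1$ and both bounds are trivial. This includes $T=0$. Otherwise, let $t_u$ be the latest time with $(u,t_u)\leadsto(k,T)$. Then $t_k=T$, and $t_u<T$ for $u\ne k$.

**Propagation of records.** Put
$$j=\min_{u\ne k}\operatorname{lev}(I_u(t_u),p_u).$$
For $u\ne k$, a route from $(u,t_u)$ to $(k,T)$ cannot begin by waiting, by maximality of $t_u$. So there is an edge $(u,u')\in G_{t_u+1}$ with $t_{u'}\ge t_u+1$. Following such edges from any device leads to $k$, since the times strictly increase.

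Consider the record of the first device on such a path. Suppose that a device $u\ne k$ on the path holds it at level at least $j$ at time $t_u$. Then $u$ broadcasts it at level at least $j$ in round $t_u+1$. The successor $u'$ intersects its bracket with that of $u$, and brackets only shrink. So $u'$ still holds the record, on its own bracket and at level at least $j$, at time $t_{u'}$. Consequently, $k$ refines at level at least $j$ in round $T$.

**Extension of itineraries.** Take an itinerary attaining $H_{r,\boldsymbol q}(u,t_u)$, where $u\ne k$. It arrives at $u$ after time $t_u$. By maximality of $t_u$, appending $k$ gives an itinerary that is unfinished at $(k,T)$. Hence
$$H_{r,\boldsymbol q}(k,T)\ge\big(H_{r,\boldsymbol q}(u,t_u)/q_u\big)^r.\tag{9}$$

**Induction step.** Lemma 4.1, inequality (4) and $2^{-J}\le\xi$ give
$$|I_k(T)|\le\max\Big\{2C_1\xi,\ \max_{u\ne k}\big(|I_u(t_u)|/q_u\big)^r\Big\}.$$
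If $|I_u(t_u)|\le H_{r,\boldsymbol q}(u,t_u)$, the term for $u$ is bounded by (9). Otherwise $|I_u(t_u)|\le2C_1\xi$ by induction, and the term is at most $|I_u(t_u)|$. This proves (8). The same argument, with $r=1$ and the bound $|I'|\le2^{-j}$, proves (7).

Part (i) follows from (7). For part (ii), we have $\tau_k(T)-s^*\le|I_k(T)|+2\xi$. Since $\Psi$ is nondecreasing and 2-Lipschitz, (8) gives
$$\Delta(k,T)\le2H_{r,\boldsymbol q}(k,T)+(4C_1+4)\,\mathbb E\xi.\qquad\square$$

### A.3 Proof of Theorem 5.1

We hide a path in a tree, encode its leaf in the quantile, and show that a valid threshold pays in expected size when it misses that leaf.

**Step 1: A hidden path.** Put
$$M_j=8B_{v_{j+1}}TL^2\quad(0\le j<L),\qquad M_L=2.$$
Take a rooted tree in which each vertex $\omega$ of depth $j\le L$ has children $(\omega,i)$ for $i\in[M_j]$. Give each such vertex an independent uniform pointer $\pi(\omega)\in[M_j]$, owned by device $v_j$. Let $z_0$ be the root and $z_{j+1}=(z_j,\pi(z_j))$.

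The *input* of a device consists of its pointers, its private randomness, and data drawn from a distribution that depends only on its own pointers. The inputs of different devices are independent.

**Lemma A.1.** *At time $T$, device $k$ can guess $\pi(z_L)$ with probability at most $3/4$.*

*Proof.* Fix the shared randomness. Index the broadcast of $u$ in round $t+1$ by $(u,t)$, for $0\le t<T$. Define
$$Z_j=\{(u,t):(v_j,\theta_j)\leadsto(u,t)\},$$
which is empty if $\theta_j=\infty$. Then $Z_0\supseteq\dots\supseteq Z_L$. Let $\Pi_j$ list the broadcasts indexed outside $Z_j$, and put $\mathcal H_j=(\Pi_j,z_j)$. We use three facts.

(a) If $(u,t)\notin Z_j$, everything that $u$ has heard by time $t$ is in $\Pi_j$. So each event $\{\mathcal H_j=h\}$ is an intersection of one condition on each device's input. The condition is that the device's pointers agree with the path to $z_j$, and that it sends its listed messages when it hears the listed messages. In particular, the inputs are independent given $\mathcal H_j$.

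(b) If $(v_j,t)\in Z_{j-1}$, then $t\ge\theta_j$, and so $(v_j,t)\in Z_j$. Thus passing from $\mathcal H_{j-1}$ to $\mathcal H_j$ adds no message of $v_j$. The added pointer belongs to $v_{j-1}\ne v_j$. By (a), the input of $v_j$ has the same conditional law given $\mathcal H_j$ as given $\mathcal H_{j-1}$.

(c) The itinerary is unfinished, so $(k,T)\notin Z_L$. The guess of $k$ is therefore a function of its input and of $\Pi_L$.

Let $\varepsilon_j$ be the expected total variation distance between the law of $\pi(z_j)$ given $\mathcal H_j$ and the uniform law. Since $\Pi_0$ contains no message of $v_0$, fact (a) gives $\varepsilon_0=0$.

For $j\ge1$ and $i\in[M_{j-1}]$, write $\pi_i$ for the pointer at the child $(z_{j-1},i)$. Let $\delta_i\in[0,1]$ be the distance from uniform of its law given $\mathcal H_{j-1}$. By (b),
$$\varepsilon_j=\mathbb E\,\delta_{\pi(z_{j-1})}\le\varepsilon_{j-1}+\frac1{M_{j-1}}\sum_i\mathbb E\,\delta_i.$$

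Given $z_{j-1}$, the $\pi_i$ are independent and uniform. They are also independent of the collection $O$ of inputs of the devices other than $v_j$. Given $O$, the list $\Pi_{j-1}$ is determined by the $B_{v_j}T$ bits that $v_j$ sends. Hence the mutual informations, in nats, satisfy
$$\sum_i\operatorname{MI}(\pi_i;\Pi_{j-1}\mid z_{j-1})\le\operatorname{MI}\big((\pi_i)_i;\Pi_{j-1}\mid z_{j-1},O\big)\le B_{v_j}T.$$
Pinsker's and Jensen's inequalities now give
$$\varepsilon_j\le\varepsilon_{j-1}+\sqrt{\frac{B_{v_j}T}{2M_{j-1}}}=\varepsilon_{j-1}+\frac1{4L}.$$
So $\varepsilon_L\le1/4$. By (a), (c) and $k\ne v_L$, the guess is independent of $\pi(z_L)$ given $\mathcal H_L$. It is correct with probability at most $1/2+\varepsilon_L$. □

**Step 2: Encoding the pointers as distributions.** Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Choose $\kappa>0$ with $16\kappa\|\psi'\|\le1/2$, which implies $\kappa\le1/64$. If $r>1$, also require that the derivative of $\kappa\psi$ of order $\lceil r\rceil-1$ has Hölder constant at most 1, for the exponent in Assumption 2.1. Set
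$$h_0=\min\{\alpha,1-\alpha\},\qquad a_j=\kappa wh_j^r,\qquad h_{j+1}=a_j/M_j\qquad(0\le j\le L).$$
Put $a_{L+1}=0$, and $b_j=16\kappa wh_j$ for $0\le j\le L+1$. Then
$$a_j\le h_j/2,\qquad a_{j+1}\le a_j/2,\qquad16a_j\le b_j,\qquad b_{j+1}\le b_j.\tag{10}$$

Give the root the center $1-\alpha$. For a vertex $\omega$ of depth $j$ with center $\mu_\omega$, define
$$\mu_{(\omega,i)}=\mu_\omega+(2i-1-M_j)h_{j+1},\qquad\psi_\omega(s)=\psi\big((s-\mu_\omega)/h_j\big).$$
The *cell* of $\omega$ is $\{s:|s-\mu_\omega|<h_j\}$, and its *plateau* is $\{s:|s-\mu_\omega|\le h_j/2\}$. The cells of its children are disjoint and lie in its plateau. Every derivative of $\psi_\omega$ vanishes on the plateau and outside the cell. It follows that, at any point, at most one $\psi_\omega$ has a nonzero derivative of any positive order.

For $\omega$ of depth $j\le L$, let $g_\omega=\mu_{(\omega,\pi(\omega))}-\mu_\omega$, so that $|g_\omega|\le a_j$. Define
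$$U_j=\sum_{\operatorname{depth}\omega=j}g_\omega\psi_\omega,\qquad W_{j+1}=b_{j+1}\sum_{\operatorname{depth}\omega=j}\psi_{(\omega,\pi(\omega))},\qquad W_0=b_0\psi_{z_0}.$$
Both $U_j$ and $W_{j+1}$ depend only on pointers of $v_j$. For each device $v$, put
$$F_v(s)=s-\frac1{w_v}\sum_{j\le L:\,v_j=v}U_j(s),$$
$$R_v(s)=s-\frac1{w_v}\Big(\mathbf 1\{v=v_0\}W_0(s)+\sum_{j\le L:\,v_j=v}W_{j+1}(s)\Big).$$
By the disjointness of the derivatives and the choice of $\kappa$, both are distribution functions on $[0,1]$ with densities in $[1/2,3/2]$.

If $r>1$, consider derivatives of order $\lceil r\rceil-1$. For each term $g_\omega\psi_\omega/w_v$, this derivative has Hölder constant at most 1, because $|g_\omega|/w_v\le\kappa h_j^r$. At any pair of points, at most two terms contribute. So the corresponding derivative of $F_v$ has Hölder constant at most 2.

Take the label space $[0,2]$ with normalized Lebesgue measure. Let $S(x,y)=y$ for $y\le1$, and $S(x,y)=x$ for $y>1$. Under $P_v$, draw $X\sim R_v$ and $Y\sim F_v$ independently. Writing $U=\sum_jU_j$ and $W=\sum_jW_j$, we get
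$$F(s)=s-U(s),\qquad\Psi(s)=\frac12\Big(s+\sum_vw_vR_v(s)\Big)=s-\frac{W(s)}2.$$
Every such problem belongs to $\mathcal P_r$. The center of $z_{L+1}$ equals $1-\alpha+\sum_{j\le L}g_{z_j}$, and it lies in the plateau of every $z_j$. Hence $F$ equals $1-\alpha$ there, and this center is $s^*$.

**Step 3: Coverage forces size.** Put $\Phi=2(\Psi-F)=2U-W$. We claim that
$$\Phi(s)-\Phi(s^*)\ge\frac{b_{L+1}}2\,\mathbf 1\{s\notin\text{cell of }z_{L+1}\}.\tag{11}$$
With $U_{L+1}=0$ and $g_{z_{L+1}}=0$, the left side equals $\sum_{j=0}^{L+1}\phi_j$, where
$$\phi_j=b_j-W_j(s)+2\big(U_j(s)-g_{z_j}\big).$$
If $s$ is in the cell of $z_j$, then $\phi_j=(1-\psi_{z_j}(s))(b_j-2g_{z_j})\ge0$. This proves (11) inside the cell of $z_{L+1}$.

Otherwise, let $\ell$ be the first depth at which $s$ is outside the cell of $z_\ell$. Then $W_\ell(s)=0$. This is immediate for $\ell=0$. For $\ell\ge1$, the only term of $W_\ell$ that is nonzero within the cell of $z_{\ell-1}$ is the term for $z_\ell$. Thus $\phi_\ell\ge b_\ell-4a_\ell$. Also $\phi_j\ge0$ for $j<\ell$, and $\phi_j\ge-4a_j$ for $j>\ell$. By (10), the sum is at least
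$$b_\ell-8a_\ell\ge b_\ell/2\ge b_{L+1}/2,$$
which proves (11).

A valid threshold $\tau=\tau_k(T)$ has $\mathbb EF(\tau)\ge F(s^*)$ for each fixed choice of pointers. Therefore
$$2\Delta(k,T)\ge\mathbb E\big[\Phi(\tau)-\Phi(s^*)\big]\ge\frac{b_{L+1}}2\Pr(\tau\notin\text{cell of }z_{L+1}).$$
The leaf cells are disjoint and do not depend on the pointers. A threshold in the correct cell thus reveals $\pi(z_L)$. By Lemma A.1, the last probability averages at least $1/4$ over the pointers. So some choice of pointers gives
$$\Delta(k,T)\ge b_{L+1}/16=\kappa wa_L/2.$$

It remains to bound $a_L$. Since $\kappa w\le1$ and $a_0\le1$,
$$\frac{a_j}{a_0}\ge\left(\frac{a_{j-1}}{a_0}\cdot\frac{\kappa wa_0}{M_{j-1}}\right)^r\qquad(1\le j\le L).$$
Iterating, and substituting $a_0=\kappa wh_0^r$ and $M_{j-1}=8B_{v_j}TL^2$, gives (5). □

### A.4 Proof of Proposition 6.1

On a fixed graph, an itinerary is unfinished exactly when $\sum_{j=0}^Ld(v_j,v_{j+1})>T$. The least possible $L$ is $\lfloor T/D\rfloor$, attained by alternating between two devices at distance $D$. This proves the first formula.

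Every unfinished itinerary satisfies
$$\sum_{j=1}^L\log q_{v_j}\ge\sum_{j=1}^{L-1}\tfrac12\log(q_{v_j}q_{v_{j+1}})\ge\gamma\sum_{j=1}^{L-1}d(v_j,v_{j+1})\ge\gamma(T-2D).$$
Conversely, alternate between a pair $u,v$ that attains $\gamma$, with $L=\lfloor T/d(u,v)\rfloor$. The left side is then at most $\lceil L/2\rceil\log(q_uq_v)\le\gamma(T+D)$. □

### A.5 Proof of Theorem 6.2

**Lower bounds.** Fix $u\ne v$ and write $d=d(u,v)$. Give every other device one example, and split the rest as evenly as possible between $u$ and $v$. The range of $\epsilon$ ensures $n\ge4K$, so $w_u,w_v\ge1/4$.

Suppose that excess size $\epsilon$ is attained at all devices at time $T$. Apply (5) to an itinerary that alternates between $u$ and $v$, with $L=\lfloor T/d\rfloor$. This gives
$$\epsilon\ge c'\big(CB_uB_vd(L+1)^3\big)^{-(r+\dots+r^L)}$$
for a constant $c'\in(0,1)$. If $\epsilon\le(c')^2$, then $L\ge1$ and
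$$(r+\dots+r^L)\log\big(CB_uB_vd(L+1)^3\big)\ge\tfrac12\log(1/\epsilon).$$
If $L\ge\log(1/\epsilon)$, both claimed bounds for this pair follow from $T\ge Ld$. Otherwise $L\le\log n$, so $(L+1)^3\le CB_u$ and
$$r+\dots+r^L\ge\frac{c\log(1/\epsilon)}{\log(B_uB_vd)}.$$
The left side equals $L$ for $r=1$, and is at most $Cr^L$ for $r>1$. Use $L\ge1$ and $T\ge Ld$, and maximize over pairs.

**Feasibility of Algorithm 2.** Relaying brackets costs $O(\log n)$ bits per round. A device in ring $i$ has depth less than $f_i$, so at time $t$ it knows all root brackets up to time $t-f_i$. These determine the levels in step 2. The last completed frame of ring $i+1$ used an older bracket, which contains $I(t-f_i)$. Its records can therefore be restricted and truncated as step 3 requires.

Pack each record into one integer, with fields wide enough that no sum over devices overflows. This integer has at most $C_0p_i\log^2n=2^i\underline B_i/2$ bits. Split it into $2^i$ pieces of $\lceil\underline B_i/2\rceil$ bits, sent least significant first. A device adds its children's pieces, its own piece and the carry, and forwards the result one round later. The deepest layer of the ring uses the stored records from ring $i+1$, if any. The ring has at most $2^i$ layers, so all sums are delivered within $f_i$ rounds.

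Every bracket contains $\hat s$ by Lemma 4.1, and so (1) holds at all times.

**Upper bounds.** At any time, the last completed frame of ring $i$ started less than $2f_i$ rounds earlier. Trace outward the frames on which the root relies at a time $t\ge10D$. The frame of ring $i$ started after time
$$t-2(f_0+\dots+f_i)>t-4f_i\ge0,$$
so all these frames exist and none is idle. The frame of ring $i$ used a bracket from time at least $t-5f_i=t-10\cdot2^i$. Hence the root refines at level at least
$$\min_i\operatorname{lev}\big(I(t-10\cdot2^i),p_i\big).$$

Put $y(t)=\log(1/|I(t)|)$, which is nonnegative and nondecreasing. Put also $\bar y=\log(1/(2C_1\xi))$ and $q_i=p_i/(4C_1)$. As in Appendix A.2, for $t\ge10D$,
$$y(t)\ge\min\Big\{\bar y,\ r\min_i\big[y(t-10\cdot2^i)+\log q_i\big]\Big\}.\tag{12}$$

The bandwidth assumption gives $q_i\ge(2^i\underline B_i)^{1/3}$. Let $u$ be a weakest device in ring $i$. Then $B_o\le B_u=\underline B_i$ and $2^i\le d(o,u)<2^{i+1}$, so $B_oB_ud(o,u)\le(2^i\underline B_i)^3$. Therefore
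$$\lambda:=\min_i\frac{\log q_i}{10\cdot2^i}\ \ge\ \frac1{90}\min_{u\ne v}\frac{\log(B_uB_vd(u,v))}{d(u,v)}.\tag{13}$$

For all $t\ge t_0\ge0$, we have
$$y(t)\ge\min\{\bar y,\ y(t_0)+\lambda(t-t_0-10D)\}.\tag{14}$$
For $t\le t_0+10D$, this follows from monotonicity. For later times it follows by induction from (12), since $2^i\le D$.

Take $t_0=0$, and allow $D$ further rounds for the bracket to spread. By time $11D+\lceil\log(4/\epsilon)/\lambda\rceil$, every device has a bracket of length at most $\max\{\epsilon/4,2C_1\xi\}$. Its excess size is then at most
$$\epsilon/2+(4C_1+4)\,\mathbb E\xi\le\epsilon.$$
Together with (13), this proves the upper bound for $r=1$.

With equal bandwidths, (13) gives $\lambda\ge\log(BD)/(90D)$. Apply (14) at time $t_0+20D$, and then (12) at time $t_0+30D$:
$$y(t_0+30D)\ge\min\Big\{\bar y,\ r\big[y(t_0)+\tfrac19\log(BD)\big]\Big\}.$$
After $30D\ell$ rounds, it follows that $y\ge\min\{\bar y,\ r^\ell\log(BD)/9\}$. For $r>1$, the second term reaches $\log(4/\epsilon)$ with
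$$\ell=O\left(\log\left[2+\frac{\log(1/\epsilon)}{\log(BD)}\right]\right).$$
After $D$ more rounds, every device has excess size at most $\epsilon$. □
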